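\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimal threshold distributions and finite population bounds for inertial thermal loads under stationary renewable sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to assign temperature thresholds to thermal loads that prefer wind power to grid power. The ambient heating rate is constant, the wind covers it whenever it blows, and the cost is the mean square of the grid power plus a quadratic discomfort penalty. Sharma, Xie and Kumar proposed a threshold distribution for a continuum of identical loads in a Markov environment. In the first part, we solve the continuum problem for every stationary ergodic environment with finitely many comfort levels, a finite switching rate, and occasional long spells that reset the temperatures. The optimal distribution is unique. It is the limit of repeated isotonic projections, which contract by a factor that does not depend on the law of the environment. With two comfort levels the factor is below $1/\sqrt2$.

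In the second part, we treat $N$ loads. The midpoint quantiles of the optimal distribution are within $O(N^{-2})$ of the best thresholds. For environments given by a list of daily scenarios, this accuracy is attainable in polynomial time, while accuracy $N^{-2-\delta}$ is NP-hard for every $\delta>0$. In the binary Markov model we prove, for all parameter values, that the continuum optimum is de-synchronized and has strictly lower cost than any minimizer of the functional used earlier, which leaves out an event of positive probability. The $O(N^{-2})$ bound extends to a fixed number of load classes with conditionally independent comfort settings.
\end{abstract}

\section{Introduction}
An air conditioner can cool a building in advance while wind power is available, so a large group of them can absorb fluctuations in renewable supply \cite{callaway}. The difficulty is that all the loads see the same wind. They tend to reach their temperature limits together, and then call on the grid together. Models and control schemes for such collective behavior are given in \cite{kundu}, \cite{bendtsen}, and an architecture that keeps individual temperatures private is given in \cite{halder}.

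The closest work to ours is that of Sharma, Xie and Kumar \cite{sxk}, which continues \cite{sxk13}. They give each load a threshold at which it starts to draw grid power, and stagger the thresholds over the population. No load has to report its temperature. Their main result concerns a continuum of identical loads with two-state Markov wind and comfort processes. They write the cost as a single integral of the threshold distribution, and minimize it by making an Euler--Lagrange solution monotone. For more comfort levels they add an outer iteration. They set the problem with $N$ loads aside as intractable, and treat non-homogeneous loads numerically.

This leaves the question of what happens when the wind is not Markov, or is correlated with the comfort settings. There is also a difficulty in the Markov case itself. When the wind stops and the comfort limit is low, some loads can be below the limit and draw nothing, while others are at or above it. The cost formula of \cite{sxk} does not account for this event. The exact cost couples the values of the distribution function at different thresholds.

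We show that the aggregate power is determined by at most three points on the threshold axis, which we call fronts. Conservation of energy gives an inequality between their laws, and this inequality controls the coupling uniformly over environments. Under the assumptions of Section~\ref{sec:model}, the optimal distribution is then the fixed point of a contraction whose factor depends only on the number of comfort levels and the ratio of the cooling and heating rates (Theorem~\ref{thm:cont}). In the binary case the formula of \cite{sxk} is recovered by deleting one front. In their binary Markov model the deletion changes the minimizer for all parameter values (Theorem~\ref{thm:markov}).

A second question is how to serve a finite population. Convex relaxation of problems with many agents goes back to Aubin and Ekeland \cite{aubin}. Bonnans et al.\ \cite{bonnans} bound the relaxation gap by $O(\min(d,N)/N^2)$ when the aggregate has dimension $d$. Here the aggregate is a random variable and $d$ is infinite, so this gives $O(1/N)$. We obtain $O(N^{-2})$ with explicit thresholds. With two comfort levels, their excess over the continuum cost is at most $3+2\sqrt2$ times the least possible excess, for every $N$ (Theorem~\ref{thm:finite}). For scenario environments, no polynomial time method improves the exponent $2$ unless P${}={}$NP (Theorem~\ref{thm:hard}). We also give a guarantee for several classes of loads with their own comfort processes (Theorem~\ref{thm:classes}). As in the threshold analysis of \cite{sxk}, optimality always means optimality among threshold policies.

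Several of our tools are known. The ordering of loads by threshold is from \cite{sxk}. Projection onto monotone functions is isotonic regression \cite{rwd}, and repeating it with weights from the diagonal of the Hessian is the idea of the iterative convex minorant algorithm \cite{jongbloed}. Rounding a separable isotonic fit appears in \cite{gk}, and randomly shifted quantiles are systematic sampling \cite{madow}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} evaluates the cost, solves the continuum problem, and then turns to finite populations. Section~\ref{sec:concl} lists what remains open.

\section{Load dynamics, environment and cost criterion}
\label{sec:model}
\subsection{Wind and comfort model}
Let $h>0$ be the ambient heating rate and $c>0$ the largest cooling rate. The wind power per load is $W(t)\in\{0\}\cup[h,h+c]$. We call the state $W=0$ \emph{calm}, and call the wind \emph{binary} if $W\in\{0,h+c\}$. The comfort range is $[0,\Theta(t)]$, where $\Theta(t)$ takes values $0<\Theta_1<\dots<\Theta_m$ and $m\ge2$. The following assumptions hold throughout.
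\begin{itemize}
\item[(A1)] The process $(W(t),\Theta(t))_{t\in\mathbb R}$ is stationary, ergodic, right continuous and piecewise constant. Its mean number $\lambda$ of jumps per unit time is finite.
\item[(A2)] With positive probability there is a \emph{reset}. This is an interval on which $W\ge h$ and $\int(W-h)\,dt\ge\Theta_m$, followed at once by a calm interval of length $\Theta_m/h$ on which $\Theta=\Theta_m$.
\end{itemize}
Both hold for independent irreducible finite Markov chains, provided the wind states include $0$ and a value above $h$. This covers the binary and multi-level threshold models of \cite{sxk}. In general we assume neither independence nor the Markov property.

\subsection{Threshold policy and its cost}
A load with threshold $z\in[0,\Theta_m]$ has temperature $x\in[0,z]$ and draws grid power $P$, where
\begin{equation}\label{eq:dyn}
(\dot x,P)=\begin{cases}
(-c,\ h+c-W)&\text{if }x>\Theta,\\
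(h,\ 0)&\text{if }W=0,\ x<\min(z,\Theta),\\
(0,\ h)&\text{if }W=0,\ x=\min(z,\Theta),\\
(-(W-h)\ind\{x>0\},\ 0)&\text{if }W\ge h,\ x\le\Theta.
\end{cases}
\end{equation}
Resets occur at a positive rate $\nu$, and the windy part of a reset brings every temperature to $0$. Starting from the last reset therefore defines jointly stationary processes $X_z(t)$ and $P_z(t)$, and every solution of \eqref{eq:dyn} eventually agrees with them. We omit the time when it is $0$.

Put $\Phi(z)=\E[((X_z-\Theta)^+)^2]$ and fix $\gamma\ge0$. By the ergodic theorem, the normalized long-run cost in \cite{sxk} of thresholds $\mathbf Z=(Z_1,\dots,Z_N)$ is
\begin{equation}\label{eq:cost}
J(\mathbf Z)=\E\Big[\Big(\frac1N\sum_{i=1}^NP_{Z_i}\Big)^2\Big]+\frac\gamma N\sum_{i=1}^N\Phi(Z_i).
\end{equation}
For a distribution function $u$, the continuum cost is
\[
J(u)=\E\Big[\Big(\int P_z\,du(z)\Big)^2\Big]+\gamma\int\Phi\,du .
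\]
The two agree when $u$ is the empirical distribution function of $\mathbf Z$. Their infima are denoted by $J_N^*$ and $J^*$, so that $J^*\le J_N^*$.

\section{Optimal staggering under a threshold policy}
\label{sec:main}
\subsection{Evaluating the aggregate power}
We begin with a quantitative form of the ordering used in \cite{sxk}.

\begin{lem}\label{lem:order}
If $z\le z'$, then $0\le X_{z'}(t)-X_z(t)\le z'-z$ for all $t$.
\end{lem}
\begin{proof}
In a constant environment, let $\varphi_t$ be the flow of \eqref{eq:dyn} for the threshold $\Theta_m$. Its velocity is nonincreasing in $x$, so $\varphi_t$ is nondecreasing and $1$-Lipschitz. A load with threshold $z$ moves from $x$ to $\min(z,\varphi_t(x))$. Hence both inequalities are preserved between jumps of the environment. They hold when a reset has brought all temperatures to $0$.
\end{proof}

It follows that $\Phi$ is nondecreasing and $2\Theta_m$-Lipschitz. For $z\le\Theta_1$ we have $\Phi(z)=0$ and $P_z=h\ind\{W=0,X_z=z\}\ge P_{\Theta_1}$. Raising such a threshold to $\Theta_1$ cannot increase the cost. From now on all thresholds lie in $I=[\Theta_1,\Theta_m]$.

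Call $z\in I$ \emph{idle} if $W=0$ and $X_z<\min(z,\Theta)$, and \emph{hot} if $X_z>\Theta$. With $c_W=h+c-\max(W,h)\in[0,c]$, equation \eqref{eq:dyn} gives
\[
P_z=h\ind\{W=0\}-h\ind\{z\text{ idle}\}+c_W\ind\{z\text{ hot}\}.
\]
Both $X_z$ and $z-X_z$ are continuous and nondecreasing in $z$, so the idle set is a relatively open interval of $I$. If it is nonempty it contains $\Theta$. Indeed, an idle $z\le\Theta$ gives $X_\Theta\le X_z+\Theta-z<\Theta$, and an idle $z\ge\Theta$ gives $X_\Theta\le X_z<\Theta$.

We define three \emph{fronts}. Let $A$ and $B$ be the left and right endpoints of the idle set. Each is said to exist only if that set is nonempty and does not contain the endpoint. The hot set, if nonempty, has the form $(C,\Theta_m]$, and $C$ is said to exist if in addition $c_W>0$. Whenever the fronts concerned exist,
\begin{equation}\label{eq:position}
A<\Theta<B,\qquad \Theta\le C,\qquad B\le C .
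\end{equation}
\emph{Any function or indicator evaluated at a front that does not exist is taken to be zero.} Writing $Y=P_{\Theta_m}$, we obtain
\begin{equation}\label{eq:profile}
P_z=Y+h\ind\{z\le A\}-h\ind\{z<B\}-c_W\ind\{z\le C\},\qquad z\in I.
\end{equation}

\begin{lem}\label{lem:density}
The sub-probability laws of $A,B,C$ have densities $a,b,k$ on $I$, with $\nu/h\le a\le\lambda/h$, $b\le\lambda/h$ and $k\le\lambda/c$.
\end{lem}
\begin{proof}
Consider an interval of constant environment that starts with temperatures $x_y$, $y\in I$. After time $t$, the threshold $y$ is hot exactly when $ct<x_y-\Theta$. If $W=0$, it is idle exactly when $ht<\min(y,\Theta)-x_y$. At a front, the corresponding inequality is an equality. By Lemma~\ref{lem:order}, both right sides are $1$-Lipschitz in $y$. So during this interval each of $A,B$ spends time at most $(z'-z)/h$ in $[z,z']$, and $C$ spends time at most $(z'-z)/c$ there. Averaging over time gives the upper bounds.

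In the calm part of a reset, $X_z=\min(z,ht)$. Thus $A$ crosses $I$ at speed $h$, which gives $a\ge\nu/h$.
\end{proof}

In particular, \eqref{eq:profile} yields
\begin{equation}\label{eq:lip}
\E|P_z-P_{z'}|\le3\lambda|z-z'|.
\end{equation}
Define the weight
\[
w(z)=h^2a(z)+h^2b(z)+k(z)\,\E[c_W^2\mid C=z].
\]
It is bounded above and away from zero. We use the inner product $\langle e,f\rangle=\int_Iefw\,dz$, whose norm satisfies
\[
\|e\|^2=\E[h^2e(A)^2+h^2e(B)^2+c_W^2e(C)^2].
\]
For $e\in L^2(w)$, let $Le$ be the random variable
\[
Le=he(A)-he(B)-c_We(C).
\]
By Lemma~\ref{lem:density}, the fronts almost surely avoid the atoms of any fixed distribution function $u$. Integrating \eqref{eq:profile} gives $\int P_z\,du=Y+Lu$, and so the exact cost is
\begin{equation}\label{eq:exact}
J(u)=\E[(Y+Lu)^2]+\gamma\Phi(\Theta_m)-\gamma\int_I\Phi'u\,dz .
\end{equation}
The Cauchy--Schwarz inequality gives $\E[(Le)^2]\le3\|e\|^2$. We can therefore define a bounded self-adjoint operator $H$ and a function $g\in L^2(w)$ by
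\[
\langle He,f\rangle=\E[Le\,Lf],\qquad
\langle g,e\rangle=\frac\gamma2\int_I\Phi'e\,dz-\E[Y\,Le].
\]
Then
\begin{equation}\label{eq:expand}
J(u+e)=J(u)+2\langle Hu-g,e\rangle+\E[(Le)^2].
\end{equation}

\subsection{A conservation law for the fronts}
The three terms of $Le$ can cancel one another. To limit the cancellation, we use the fact that a load with a higher threshold wastes less wind.

\begin{lem}\label{lem:conserv}
For every measurable $\phi\ge0$ on $I$,
\[
\E[h\phi(B)+c_W\phi(C)]\le h\,\E[\phi(A)].
\]
\end{lem}
\begin{proof}
In each case of \eqref{eq:dyn} we have $\dot X_z=h-W-P_z+(W-h)^+\ind\{X_z=0\}$. Stationarity gives $\E\dot X_z=0$, so
\begin{equation}\label{eq:energy}
\E P_z=h-\E W+\E[(W-h)^+\ind\{X_z=0\}].
\end{equation}
By Lemma~\ref{lem:order}, this is nonincreasing in $z$. Substituting \eqref{eq:profile} into $\E P_z\ge\E P_{z'}$, for $z<z'$, proves the claim when $\phi$ is the indicator of an interval. The inequality between the densities follows, and with it the general case.
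\end{proof}

Put $r=\sqrt{1+c/h}$, and define
\begin{equation}\label{eq:constants}
(\alpha,\beta)=\begin{cases}
\Big(1-\sqrt{\dfrac{c}{2(h+c)}},\ \ 1+\sqrt{\dfrac{c}{2(h+c)}}\Big)&\text{if }m=2,\\[3mm]
\Big(\dfrac1{\max(2,r^2)\,(1+r+\dots+r^{m-2})^2},\ \ 3\Big)&\text{if }m\ge3.
\end{cases}
\end{equation}
These constants depend only on $m$ and $c/h$.

\begin{lem}\label{lem:spec}
For every $e\in L^2(w)$, we have $\alpha\|e\|^2\le\E[(Le)^2]\le\beta\|e\|^2$.
\end{lem}
\begin{proof}
Let $m=2$. The front $A$ can exist only when $\Theta=\Theta_2$, and $B,C$ only when $\Theta=\Theta_1$. Also $c_W=c$ when $B$ exists. Hence
\begin{equation}\label{eq:cross}
\E[(Le)^2]=\|e\|^2+2hc\,\E[e(B)e(C)].
\end{equation}
Lemma~\ref{lem:conserv} with $\phi=e^2$ gives
\[
\|e\|^2\ge\E[2h^2e(B)^2+c_W(h+c_W)e(C)^2]\ge2h\sqrt{2c(h+c)}\ \E|e(B)e(C)|.
\]
So the last term of \eqref{eq:cross} has absolute value at most $\sqrt{c/(2(h+c))}\,\|e\|^2$.

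Let $m\ge3$. The upper bound was noted above. Write $\|\cdot\|_2$ for the norm of $L^2(\Prob)$, and put $e_j=e\ind_{[\Theta_j,\Theta_m]}$ and $s_j=h\|e_j(A)\|_2$. Since $A<\Theta_m$, we have $s_m=0$. If $A\ge\Theta_j$, then \eqref{eq:position} shows that $\Theta\ge\Theta_{j+1}$, and that $B$ and $C$ are at least $\Theta_{j+1}$ when they exist. On this event,
\[
he(A)=Le+he_{j+1}(B)+c_We_{j+1}(C).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:conserv},
\[
\|he_{j+1}(B)+c_We_{j+1}(C)\|_2^2\le(h+c)\,\E[he_{j+1}(B)^2+c_We_{j+1}(C)^2]\le r^2s_{j+1}^2 .
\]
Thus $s_j\le\|Le\|_2+rs_{j+1}$, and so $s_1\le(1+r+\dots+r^{m-2})\|Le\|_2$. A last application of Lemma~\ref{lem:conserv} gives
\[
\|e\|^2\le s_1^2+\max(h,c)\,\E[he(B)^2+c_We(C)^2]\le\max(2,r^2)\,s_1^2.\qedhere
\]
\end{proof}

\subsection{Optimal solution in the continuum limit}
Let $\mathcal U\subset L^2(w)$ be the closed convex set of nondecreasing functions from $I$ to $[0,1]$. Each element has one version that is right continuous and equals $1$ at $\Theta_m$. This identifies $\mathcal U$ with the distributions on $I$, with atoms at the endpoints allowed. Let $\mathcal P$ be the nearest point projection onto $\mathcal U$, that is, weighted isotonic regression with values in $[0,1]$. Define
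\[
\mathcal Tu=\mathcal P\Big[u-\frac2{\alpha+\beta}(Hu-g)\Big],\qquad\rho=\frac{\beta-\alpha}{\beta+\alpha}.
\]

\begin{thm}\label{thm:cont}
Under (A1) and (A2), the cost $J$ has a unique minimizer $u^*$ in $\mathcal U$. It is the unique fixed point of $\mathcal T$, and for all $u\in\mathcal U$ and $n\ge0$,
\[
\|\mathcal T^nu-u^*\|\le\rho^n\|u-u^*\|,\qquad J(u)-J^*\ge\alpha\|u-u^*\|^2 .
\]
The factor $\rho<1$ depends only on $m$ and $c/h$. For $m=2$ it equals $\sqrt{c/(2(h+c))}<1/\sqrt2$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:spec}, the spectrum of $H$ lies in $[\alpha,\beta]$, so $\mathrm{Id}-2H/(\alpha+\beta)$ has norm at most $\rho$. Since $\mathcal P$ is nonexpansive, $\mathcal T$ is a contraction with factor $\rho$. Let $u^*$ be its fixed point. The characterization of a projection gives
\begin{equation}\label{eq:vi}
\langle Hu^*-g,\,u-u^*\rangle\ge0\qquad\text{for all }u\in\mathcal U.
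\end{equation}
Now \eqref{eq:expand} and Lemma~\ref{lem:spec} give $J(u)-J(u^*)\ge\alpha\|u-u^*\|^2$.
\end{proof}

We write out the iteration for binary wind and $m=2$. Here $\alpha+\beta=2$, and $C$ exists only in calm. Let $v=1-u$ on $I$; by our convention, both $u$ and $v$ vanish at a missing front. The mean power $Y+Lu$ equals $hu(A)$ when $A$ exists, $hv(B)+cv(C)$ when $B$ exists, and $h-hu(B)+cv(C)$ when $C$ exists. Therefore
\begin{align}
\langle Hu-g,e\rangle={}&h^2\E[u(A)e(A)]-h\E[(hv(B)+cv(C))e(B)]\nonumber\\
&-c\E[(h-hu(B)+cv(C))e(C)]-\frac\gamma2\int_I\Phi'e\,dz,\label{eq:grad}
\end{align}
which gives
\begin{equation}\label{eq:binary}
\mathcal Tu=\mathcal P\left[\frac{\frac\gamma2\Phi'+c(h+c)k+h^2b+hc\big(b\,\E[v(C)\mid B=z]-k\,\E[u(B)\mid C=z]\big)}{h^2a+h^2b+c^2k}\right].
\end{equation}
If $B$ never exists, the fraction does not depend on $u$ and one step suffices. It is then the Euler--Lagrange expression of \cite{sxk}.

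\subsection{Optimization for a finite number of loads}
For $N\ge1$, define the midpoint quantiles $\mathbf Z^N$ by
\[
Z_i^N=\min\Big\{z\in I:\ u^*(z)\ge\frac{i-1/2}N\Big\},\qquad i=1,\dots,N,
\]
and put $R_N=\int_I\dist(u^*(z),N^{-1}\mathbb Z)^2\,w(z)\,dz$.

\begin{thm}\label{thm:finite}
Under (A1) and (A2), for every $N\ge1$,
\[
\alpha R_N\le J_N^*-J^*\le J(\mathbf Z^N)-J^*\le\min\Big\{\beta R_N,\ \frac{(2h+c)^2}{4N^2}\Big\}.
\]
In particular $J(\mathbf Z^N)-J^*\le(\beta/\alpha)(J_N^*-J^*)$, where $\beta/\alpha<3+2\sqrt2$ if $m=2$. If $m=2$ and almost surely $B$ and $C$ do not both exist, then $\mathbf Z^N$ is exactly optimal.
\end{thm}
\begin{proof}
The empirical distribution function $u$ of any $N$ thresholds takes values in $N^{-1}\mathbb Z$. Hence $\|u-u^*\|^2\ge R_N$, and Theorem~\ref{thm:cont} gives the lower bound.

The empirical distribution function of $\mathbf Z^N$ is $u_N=\lfloor Nu^*+\frac12\rfloor/N$. So $e=u_N-u^*$ satisfies $\|e\|^2=R_N$ and $|e|\le1/(2N)$. We show that the linear term of \eqref{eq:expand} vanishes for this $e$. The function
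\[
G(z)=\int_z^{\Theta_m}(Hu^*-g)(y)\,w(y)\,dy
\]
is continuous, and Fubini's theorem gives $\langle Hu^*-g,u\rangle=\int G\,du$ for $u\in\mathcal U$. By \eqref{eq:vi}, $G$ equals its minimum on the support of $du^*$. Each $Z_i^N$ lies in this support, so $\int G\,du_N=\int G\,du^*$. It follows that
\[
J(\mathbf Z^N)-J^*=\E[(Le)^2].
\]
The upper bounds now follow from Lemma~\ref{lem:spec} and from $|Le|\le(2h+c)/(2N)$. Under the last hypothesis of the theorem, \eqref{eq:cross} gives $\E[(Lf)^2]=\|f\|^2$ for all $f$. The argument then applies with $\alpha=\beta=1$, and the lower and upper bounds coincide.
\end{proof}

\subsection{De-synchronization in the binary Markov model}
Suppose that the wind is binary, $m=2$, and $W$ and $\Theta$ are independent two-state Markov chains with positive rates. Up to a constant, the functional of \cite{sxk} for a distribution on $I$ is
\[
J_0(u)=\int_I\big[h^2u^2D_1+(h+c-cu)^2D_2\big]dz+\gamma\int\Phi\,du,
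\]
where
\[
D_1=-\frac d{dz}\Prob(W=0,\Theta=\Theta_2,X_z=z),\qquad
D_2=-\frac d{dz}\Prob(W=0,\Theta=\Theta_1,X_z=\Theta_1).
\]
Each of these events says that, in the given calm state, $z$ is neither idle nor hot. Hence $D_1=a$ and $D_2=k-b$.

\begin{thm}\label{thm:markov}
In the binary Markov model, the following hold for all positive transition rates, all $h,c>0$, all $0<\Theta_1<\Theta_2$ and all $\gamma\ge0$.
\begin{itemize}
\item[(a)] $0<u^*(\Theta_1)<1$. Thus no common threshold is optimal in the continuum.
\item[(b)] Every minimizer $u_0$ of $J_0$ over $\mathcal U$ has $J(u_0)>J^*$.
\item[(c)] $R_1>0$, and among any two consecutive values of $N$, at least one has $J_N^*-J^*\ge\alpha R_1/(4N^2)$.
\end{itemize}
\end{thm}
\begin{proof}
Call a calm spell at level $\Theta_2$ \emph{long} if it lasts at least $\Theta_2/h$. At its end, $X_z=z$ for all $z$. Each sequence of spells used below occurs at a positive rate.

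(a) Let a long spell be followed by a calm spell at level $\Theta_1$ of length at least $(\Theta_2-\Theta_1)/c$. Then $C$ crosses $I$ at speed $c$, so $k$ is bounded away from zero. The numerator in \eqref{eq:binary} is at least $c^2k$, and the denominator is bounded. The fraction is therefore at least some $\varepsilon\in(0,1)$. Its projection is also at least $\varepsilon$, since otherwise taking the maximum with $\varepsilon$ would give a closer element of $\mathcal U$. Thus $u^*(\Theta_1)\ge\varepsilon$.

Next let a long spell be followed by wind for time at least $\Theta_2/c$. During the wind, $X_{\Theta_1}=0<X_z$ holds for time $(z-\Theta_1)/c$. By \eqref{eq:energy}, there is $\nu'>0$ with $\E P_{\Theta_1}-\E P_z\ge\nu'(z-\Theta_1)$ for all $z\in I$. Start with all mass at $\Theta_1$ and move a fraction $t$ to $z$. Since $P_{\Theta_1}\in\{0,h\}$ and $P_z\ge0$, the derivative of the cost at $t=0$ is
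\begin{align*}
2\E[P_{\Theta_1}(P_z-P_{\Theta_1})]+\gamma\Phi(z)
&\le2h(\E P_z-\E P_{\Theta_1})+\gamma(z-\Theta_1)^2\\
&\le-2h\nu'(z-\Theta_1)+\gamma(z-\Theta_1)^2 .
\end{align*}
This is negative for $z$ slightly above $\Theta_1$, so $u^*(\Theta_1)<1$.

(b) Put $u=u^*$ and $v=1-u$. By (a), $u+tv\in\mathcal U$ for small $t$ of either sign. The derivative of $J(u+tv)$ at $t=0$ is therefore zero. Subtract \eqref{eq:grad}, with $e=v$, from half the corresponding derivative of $J_0$. Using $D_1=a$ and $D_2=k-b$, we get
\[
\frac12\frac d{dt}J_0(u+tv)\Big|_{t=0}
=\E\big[(h^2+c^2)v(B)^2+hc\,v(B)v(C)+hc\big(v(B)-u(B)v(C)\big)\big].
\]
By \eqref{eq:position}, $u(B)v(C)\le v(B)$. The right side is thus at least $(h^2+c^2)\E[v(B)^2]$.

By (a) and right continuity, $v>0$ on $[\Theta_1,\Theta_1+d_0]$ for some $0<d_0<\min(\Theta_1,\Theta_2-\Theta_1)$. Let a long spell be followed by wind for time $d/c$, with $0<d<d_0$, during which the comfort level drops to $\Theta_1$. When the wind stops, $X_z=z-d$ on $I$. Then $B=\Theta_1+d-ht$ for $t<d/h$, until the next jump of the environment. Hence $\E[v(B)^2]>0$, and $u^*$ does not minimize $J_0$. The claim follows from the uniqueness in Theorem~\ref{thm:cont}.

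(c) By (a), $0<u^*<1$ on an interval, so $R_1>0$. The inequality $\dist(s,\mathbb Z)\le\dist(Ns,\mathbb Z)+\dist((N+1)s,\mathbb Z)$ gives $\sqrt{R_1}\le N\sqrt{R_N}+(N+1)\sqrt{R_{N+1}}$. Now apply Theorem~\ref{thm:finite}.
\end{proof}

Part (c) shows that the order $N^{-2}$ of the gap to the continuum cannot be improved in this model. Drawing the thresholds independently from $u^*$ does worse. By Theorem~\ref{thm:cont}, its expected excess cost is at least $\frac\alpha N\int_Iu^*(1-u^*)w\,dz$, and the integral is positive by (a).

\subsection{Complexity of the finite problem}
To discuss computation we need a finite description of the environment. A \emph{scenario} is a list of $T$ values of $(W,\Theta)$, each held for one unit of time, which ends with a calm spell at level $\Theta_m$ of length at least $\Theta_m/h$. A \emph{scenario environment} is given by a list of scenarios of the same length, with rational probabilities. Successive days follow independently drawn scenarios, and the time origin is uniform within a day. Then (A1) holds with $\lambda\le1$, and every day starts with $X_z=z$. We also require (A2). The numbers $N,h,c,\gamma$ and the wind and comfort levels are integers written in unary.

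\begin{thm}\label{thm:hard}
For scenario environments, the following hold.
\begin{itemize}
\item[(a)] Thresholds with $J(\mathbf Z)\le J_N^*+\big(1+\frac14(2h+c)^2\big)N^{-2}$ can be found in polynomial time.
\item[(b)] For each fixed $\delta>0$, finding thresholds with $J(\mathbf Z)\le J_N^*+N^{-2-\delta}$ is NP-hard. This holds even for binary wind, $m=2$, $h=c=1$ and $\gamma=0$.
\end{itemize}
\end{thm}
\begin{proof}
(a) By \eqref{eq:lip}, moving every threshold by at most $\varepsilon$ changes the cost by at most $(6(h+c)+2\gamma\Theta_m)\varepsilon$. So a uniform grid of polynomial size supports a distribution of cost at most $J^*+N^{-2}$. Minimizing $J$ over distributions on the grid is a convex quadratic program. Its rational coefficients $\E[P_zP_{z'}]$ and $\Phi(z)$ are computed by following the piecewise linear trajectories through each scenario. Convex quadratic programs with rational data can be solved exactly in polynomial time \cite{ktk}. The function $G$ of the grid optimum is constant on its support. As in the proof of Theorem~\ref{thm:finite}, passing to midpoint quantiles therefore adds at most $(2h+c)^2/(4N^2)$.

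(b) We reduce from finding a maximum cut in an unweighted graph, which is NP-hard \cite{gjs}. Let the graph have vertices $1,\dots,n$ and $M\ge1$ edges. Put $\ell=2n$, $\Theta_1=\ell$, $\Theta_2=2\ell$ and $T=4\ell$. We use the coordinate $y=z-\ell\in[0,\ell]$, and regard $v=1-u$ as a function of $y$. Cell $i$ is $I_i=(i-1,i)$. The block of vertex $p$ is $(2p-2,2p)$, and contains cells $2p-1$ and $2p$.

\emph{Step 1: the scenarios.} Let $\mathsf W$ denote a unit of wind at level $\Theta_2$, and $\mathsf E$ a unit of calm at level $\Theta_1$. Each scenario is a word of at most $2\ell$ such letters, padded to length $T$ with calm at level $\Theta_2$. Its cost is the integral over the day of the squared mean power. We write $\doteq$ for equality up to a constant that does not depend on the thresholds. There are three types.

For $1\le j\le\ell$, the word $\mathsf W^{\ell+j}$ uses no grid power and leaves load $y$ at distance $\ell+\min(y,j)$ below its threshold. The load resumes drawing power $1$ after that much padding. The cost is $\doteq\int_0^j(1-v)^2$. The scenario with $j=\ell$ is a reset.

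For $1\le j\le\ell$, the word $\mathsf E^j$ has mean power $1+v(t)$ at time $t<j$, and leaves load $y$ at distance $\min(y,j)$ below its threshold. The cost is $\doteq\int_0^j[(1+v)^2+(1-v)^2]\doteq2\int_0^jv^2$.

For an edge $\{p,q\}$ with $p<q$, take $n$ pairs of letters. Pair $p$ is $\mathsf{WW}$, pair $q$ is $\mathsf{EE}$, and every other pair is $\mathsf{WE}$. Read $\mathsf W$ as an opening bracket and $\mathsf E$ as a closing bracket. The matched positions are $(2p,2q-1)$, $(2p-1,2q)$, and $(2p'-1,2p')$ for $p'\ne p,q$. Let $O_j$ be the union of the cells whose brackets are open after $j$ letters. At that time the temperature of load $y$ is
\[
\ell+(y-j)^+-|O_j\cap(y,\ell)|,
\]
where $|\cdot|$ is Lebesgue measure. This follows by induction, since $\mathsf W$ lowers every temperature by $1$, while $\mathsf E$ moves every temperature toward $\ell$ at unit speed. Suppose letter $j$ closes the bracket at position $i$. At time $s\in(0,1)$ within this letter, the idle loads are those with $y<i-s$, and the hot loads are those with $y>j-1+s$. At the end of the word all temperatures equal $\ell$. The cost is therefore $\doteq\int_0^\ell(1-v)^2+Q_{pq}(v)$, where
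\[
Q_{pq}(v)=\sum_{(i,j)\text{ matched}}\int_0^1\big(v(i-s)+v(j-1+s)\big)^2ds .
\]

\emph{Step 2: the probabilities.} Choose an even $N\ge16n^2$, of size polynomial in $n$, with $N^\delta>200Mn^2$. Let $\bar v$ equal $\frac12-\frac{2p-1}{2N}$ on block $p$, and let $\bar v_i$ be its value on cell $i$. Then $0\le\frac12-\bar v_i\le1/(8\ell)$. For a given edge, write $i'$ for the position matched with $i$. Define
\[
f_i=\sum_{\text{edges}}(2\bar v_i+\bar v_{i'}-1),\qquad d_i=24M(\ell+1-i),
\]
\[
\sigma_i=d_i\bar v_i+f_i+(-1)^iM,\qquad\tau_i=d_i-\sigma_i\qquad(1\le i\le\ell),
\]
and set $\sigma_{\ell+1}=\tau_{\ell+1}=0$. Since $|f_i|\le M$, both $\sigma_i$ and $\tau_i$ are within $5M$ of $d_i/2$. As $d_i/2$ falls by $12M$ at each step, both sequences are strictly decreasing.

Give weight $\sigma_j-\sigma_{j+1}$ to $\mathsf W^{\ell+j}$, weight $(\tau_j-\tau_{j+1})/2$ to $\mathsf E^j$, and weight $1$ to each edge scenario. Divide by the total weight $\Omega\le M+d_1\le25M\ell$ to get probabilities. The reset has positive probability, so (A2) holds. Step 1 gives
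\[
T\Omega J\doteq\sum_{i=1}^\ell\int_{I_i}\big[(M+\sigma_i)(1-v)^2+\tau_iv^2\big]+\sum_{\text{edges}}Q_{pq}(v).
\]
Expand this about $\bar v$. The coefficient of $2\int_{I_i}(v-\bar v)$ is $-\sigma_i+d_i\bar v_i+f_i=(-1)^{i+1}M$. With $\xi=2N(v-\bar v)$, we obtain $4N^2T\Omega J\doteq\Psi(\xi)$, where
\[
\Psi(\xi)=4NM\sum_{p=1}^n\Big(\int_{I_{2p-1}}\xi-\int_{I_{2p}}\xi\Big)+\sum_{i=1}^\ell(M+d_i)\int_{I_i}\xi^2+\sum_{\text{edges}}Q_{pq}(\xi).
\]

\emph{Step 3: cuts.} For any $N$ thresholds, $\xi$ takes odd integer values and is nonincreasing on each block. Identify $\chi\in\{-1,1\}^n$ with the function equal to $\chi_p$ on block $p$. For $\xi=\chi$, the value of $v$ on block $p$ is $\frac12-\frac{p-1}N$ or $\frac12-\frac pN$. This $v$ is nonincreasing, with values in $[0,1]\cap N^{-1}\mathbb Z$, so it is realized by $N$ thresholds. Moreover,
\[
\Psi(\chi)=\sum_i(M+d_i)+4M(n-2)+8\,\#\{\text{edges }\{p,q\}:\chi_p=\chi_q\}.
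\]

Conversely, given any $N$ thresholds, let $\chi_p$ be the sign of $\xi(2p-1)$. Let $\varepsilon$ be the measure of the set where $\xi$ and $\chi$ have different signs. By monotonicity,
\[
\int_{I_{2p-1}}\xi-\int_{I_{2p}}\xi=\int_{2p-2}^{2p}|\xi-\xi(2p-1)|,
\]
so the first term of $\Psi(\xi)$ is at least $8NM\varepsilon$. The second term is at least its value at $\chi$, because $\xi^2\ge1$. In $Q_{pq}(\xi)$, the integrand is at least its value at $\chi$ whenever the signs agree with $\chi$ at both points. Otherwise it is smaller by at most $4$. Each cell occurs in exactly one matched pair, so $Q_{pq}(\xi)\ge Q_{pq}(\chi)-4\varepsilon$. Altogether,
\[
\Psi(\xi)\ge\Psi(\chi)+(8NM-4M)\varepsilon\ge\Psi(\chi).
\]

Thus a maximum cut gives optimal thresholds, and any thresholds with $J(\mathbf Z)-J_N^*<2/(N^2T\Omega)$ yield a maximum cut $\chi$. Since $T\Omega\le400Mn^2$, an error of at most $N^{-2-\delta}$ meets this condition.
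\end{proof}

\subsection{Extension to non-homogeneous loads}
Now let each load have its own wind and comfort process satisfying (A1) and (A2), with the joint process stationary and ergodic. The loads form $K$ classes. Class $\kappa$ has $N_\kappa=p_\kappa N$ loads, which share the rates $h_\kappa,c_\kappa$ and the set of comfort levels. The cost is \eqref{eq:cost}, with each load's own power and discomfort. We assume the following.
\begin{itemize}
\item[(A3)] Given some $\sigma$-field $\mathcal G$, the processes of the loads are independent, and identically distributed within each class.
\end{itemize}
The example computed numerically in \cite{sxk}, with common wind and independent comfort changes, has $K=1$ and $\mathcal G$ generated by the wind.

Define $Y_\kappa,L_\kappa,\Phi_\kappa,\mathcal U_\kappa$ and $\|\cdot\|_\kappa$ from one load of class $\kappa$. For the same load put $V_\kappa(z)=\E[\mathrm{Var}(P_z\mid\mathcal G)]$, which is Lipschitz by \eqref{eq:lip}. For $\mathbf u\in\prod_\kappa\mathcal U_\kappa$, let
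\[
F(\mathbf u)=\E\Big[\Big(\sum_\kappa p_\kappa\E[Y_\kappa+L_\kappa u_\kappa\mid\mathcal G]\Big)^2\Big]+\sum_\kappa p_\kappa\int\Big(\gamma\Phi_\kappa+\frac{V_\kappa}N\Big)du_\kappa .
\]
By (A3) and the conditional variance formula, $F$ equals the cost of the $N$ loads when the $u_\kappa$ are the empirical distribution functions of the classes. After integration by parts as in \eqref{eq:exact}, $F$ is a continuous convex quadratic for the norm $\|\mathbf e\|^2=\sum_\kappa p_\kappa\|e_\kappa\|_\kappa^2$. Starting from any $\mathbf u^0\in\prod_\kappa\mathcal U_\kappa$, define
\[
\mathbf u^{n+1}=\mathcal P\big[\mathbf u^n-\tfrac16\nabla F(\mathbf u^n)\big],
\]
where the projection acts on each class separately.

\begin{thm}\label{thm:classes}
Assume (A1)--(A3), and put $\Lambda=\max_\kappa(2h_\kappa+c_\kappa)$. Let $U_1,\dots,U_K$ be uniform on $(0,1)$, independent of each other and of the environment. For $n\ge1$, give the loads of class $\kappa$ the quantiles of $u_\kappa^n$ at the levels $(i-U_\kappa)/N_\kappa$, $1\le i\le N_\kappa$. Then the expected cost is at most
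\[
J_N^*+\frac{K\Lambda^2}{4N^2}+\frac{3\Lambda^2}n .
\]
\end{thm}
\begin{proof}
The quadratic part of $F$ is $S(\mathbf e)=\E[(\sum_\kappa p_\kappa\E[L_\kappa e_\kappa\mid\mathcal G])^2]$. Jensen's inequality gives $0\le S(\mathbf e)\le3\|\mathbf e\|^2$. The domain is closed, bounded and convex, so $F$ has a minimizer $\mathbf u^*$, and $F(\mathbf u^*)\le J_N^*$.

We first apply the standard projected gradient argument. The point $\mathbf u^{n+1}$ minimizes
\[
F_n(\mathbf u)=F(\mathbf u^n)+\langle\nabla F(\mathbf u^n),\mathbf u-\mathbf u^n\rangle+3\|\mathbf u-\mathbf u^n\|^2
\]
over the domain, and $F\le F_n\le F+3\|\cdot-\mathbf u^n\|^2$. Hence $F(\mathbf u^n)$ is nonincreasing, and
\[
F(\mathbf u^{n+1})\le F_n(\mathbf u^*)-3\|\mathbf u^*-\mathbf u^{n+1}\|^2
\le F(\mathbf u^*)+3\|\mathbf u^*-\mathbf u^n\|^2-3\|\mathbf u^*-\mathbf u^{n+1}\|^2 .
\]
Summing, and using $\|\mathbf u^*-\mathbf u^0\|\le\Lambda$, gives $F(\mathbf u^n)\le F(\mathbf u^*)+3\Lambda^2/n$.

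The thresholds of class $\kappa$ have empirical distribution function $\lfloor N_\kappa u_\kappa^n+U_\kappa\rfloor/N_\kappa$. At each point, its difference $e_\kappa$ from $u_\kappa^n$ has mean zero and variance at most $1/(4N_\kappa^2)$. Average the expansion of $F(\mathbf u^n+\mathbf e)$ over the $U_\kappa$. The linear term and the terms involving two different classes vanish. By the inequalities of Jensen and Minkowski, the expected increase in cost is at most
\[
\sum_\kappa p_\kappa^2\,\E[(L_\kappa e_\kappa)^2]\le\sum_\kappa p_\kappa^2\frac{\Lambda^2}{4N_\kappa^2}=\frac{K\Lambda^2}{4N^2}.\qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:concl}
For stationary environments satisfying (A1) and (A2), we have expressed the cost of a threshold policy through three fronts. Energy balance bounds their interaction, and this gives a unique optimal distribution and an iteration whose contraction factor does not depend on the wind and comfort statistics. Quantiles of that distribution solve the problem with $N$ loads to within $O(N^{-2})$. For scenario environments, a better exponent in polynomial time would imply P${}={}$NP.

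Some questions remain. The hardness result does not cover the binary Markov model, where an efficient exact method for finite $N$ may exist. Our bound on $\beta/\alpha$ grows exponentially with the number of comfort levels, and may be much smaller for particular environments. Finally, the iteration uses the joint law of the fronts, and it would be useful to learn the required quantities from aggregate measurements alone.

\end{document}
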